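\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{remark}[thm]{Remark}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\inc}{inc}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\tr}{tr}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\R}{\mathbb{R}}

\title{\bf At most two equilibria share a membrane stress in a clamped non-linear plate with a curved edge}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dual formulations of the non-linear Kirchhoff-Love (von K\'arm\'an) plate model compute the membrane stress. This article asks how many equilibria of a clamped plate lie behind one such stress.

We first prove that the number is finite, for every Lipschitz domain and all square integrable loads. We then prove that it is at most two as soon as the boundary contains a smooth curved arc, even if the stress is prescribed only near that arc. Without transverse load the two equilibria are mirror images, and they depend stably on the stress. Under explicit conditions on the loads, which allow a uniform pressure, there is only one.

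Consequently, such a plate has at most two global minimizers when there is no duality gap. Under in-plane loading the gap must open strictly before a buckled minimizer can undergo a secondary bifurcation. An example shows that the bound two is also attained under a non-zero transverse load.
\end{abstract}

\section{Introduction}

This work concerns the passage from dual to primal variables in the non-linear theory of plates. We begin with the model, in the setting of Botelho \cite{B1}.

The middle surface is a bounded connected Lipschitz domain $\Omega\subset\R^2$, and $h>0$ is the thickness. A displacement $u=(\bu,w)$ consists of an in-plane part $\bu$ and a deflection $w$. As the plate is clamped,
$$u\in U=U_1\times U_2,\qquad U_1=W_0^{1,2}(\Omega;\R^2),\qquad U_2=W_0^{2,2}(\Omega).$$
We write $D^2w$ for the Hessian, $e(\bu)$ for the symmetric gradient and $a\odot b=\frac12(a\otimes b+b\otimes a)$. The norms of $L^s$ and $W^{j,s}$ are $\|\cdot\|_s$ and $\|\cdot\|_{j,s}$. The membrane strain and stress are
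$$\gamma(u)=e(\bu)+\tfrac12\nabla w\otimes\nabla w,\qquad N(u)=H\gamma(u).$$
Here $H$ is a constant symmetric positive definite operator on symmetric $2\times2$ matrices, with inverse $\overline H$. It need not be isotropic. For an in-plane load $\bp\in L^2(\Omega;\R^2)$ and a transverse load $P\in L^2(\Omega)$, the energy is
$$J(u)=\frac12\int_\Omega H\gamma(u):\gamma(u)\,dx+\frac{h^2}{24}\int_\Omega HD^2w:D^2w\,dx-\int_\Omega(\bp\cdot\bu+Pw)\,dx.$$
For a symmetric matrix field $N$ we set, summing over repeated indices,
$$Bv=\frac{h^2}{12}H_{\alpha\beta\lambda\mu}v_{,\alpha\beta\lambda\mu},\qquad A_Nv=Bv-\dv(N\nabla v).$$
An \emph{equilibrium} is a critical point of $J$, stable or not, that is, a solution of
\begin{equation}\label{eq}
N=N(u),\qquad \dv N+\bp=0,\qquad A_Nw=P.
\end{equation}
Since $|\int_\Omega N\nabla v\cdot\nabla z\,dx|\le\|N\|_{3/2}\|\nabla v\|_6\|\nabla z\|_6$, the operator $A_N:U_2\to U_2^*$ depends continuously on $N\in L^{3/2}$ and is a compact perturbation of the isomorphism $B$.

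The principles of \cite{B1} are written for pairs: $(Q,N)$ in the dual formulation, where $Q$ is a multiple of $\nabla w$ at the optimum, and $(w,N)$ in the primal dual one. We ask how much the companion variable adds to $N$:
\begin{center}
\emph{for given loads, how many equilibria can have the same membrane stress?}
\end{center}

The global optimality hypotheses of \cite{B1} make $A_N$ positive definite, and then $w=A_N^{-1}P$. No buckled state satisfies them, because $P=0$ gives $w\in\ker A_N$. In general the last equation in (\ref{eq}) leaves $k=\dim\ker A_N$ parameters free. The first equation alone does not bound the number either: if $w$ is a sum of $n$ bumps with disjoint supports, all $2^n$ choices of signs give the same stress.

Together the equations are rigid. Theorem \ref{finite} gives the bound $2^k$ in every Lipschitz domain. Our main result, Theorem \ref{main}, gives the bound $2$, whatever the value of $k$, when the boundary contains a smooth curved arc. Theorem \ref{dual} draws the consequences for duality, and Theorem \ref{example} shows that two such equilibria need not be mirror images. No smallness of the loads is assumed.

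We shall use the bracket and the incompatibility operator
$$[f,g]=f_{,11}g_{,22}+f_{,22}g_{,11}-2f_{,12}g_{,12},\qquad \inc E=E_{11,22}+E_{22,11}-2E_{12,12}.$$
For $\bu\in W^{1,2}$ and $f,g\in W^{2,2}$ we have, in the sense of distributions,
\begin{equation}\label{inc}
\inc e(\bu)=0,\qquad \inc(\nabla f\odot\nabla g)=-[f,g].
\end{equation}
Hence any $u^1,u^2\in U$ satisfy
\begin{equation}\label{diff}
\inc\overline H\big(N(u^1)-N(u^2)\big)=-\tfrac12[w^1+w^2,w^1-w^2].
\end{equation}

\begin{remark}
Complementary energy principles for this model are due to Bielski and Telega \cite{BT} and Gao \cite{Gao}, among others. Their sign conditions on the stress were relaxed in \cite{B0,B1,B2}. These works give sufficient conditions for optimality and do not count the equilibria with a given stress. We know of no earlier bound on that number for a general stress with $A_N$ singular. The case $N=0$ follows from the classical fact that $[w,w]=0$ and $w\in U_2$ imply $w=0$; see \cite{Kn,Ci}.

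By (\ref{diff}), the stress prescribes $\det D^2w$. The closest results are therefore Rellich's theorem that an elliptic Monge-Amp\`ere Dirichlet problem has at most two solutions \cite{Re}, and the rigidity theorem of Ghomi and Spruck \cite{GS}, which also rests on unique continuation. Both need a sign of the curvature, whereas $\det D^2w$ changes sign for every non-zero $w\in U_2$. Without ellipticity, the Monge-Amp\`ere constraint may have infinitely many solutions; see \cite{Ho,LOP}.

The pointwise sign argument in Section 2 comes from the classical proofs of the rigidity of ovaloids. The factorization of the anisotropic plate operator in Section 3 is used for unique continuation in \cite{MRV}. The form of our stability estimate is borrowed from phase retrieval \cite{EM}.
\end{remark}

\section{A first bound, for all Lipschitz domains}

\begin{thm}\label{finite}
Let $N$ be the membrane stress of an equilibrium and let $k=\dim\ker A_N$. Then at most $2^k$ equilibria have the stress $N$.
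\end{thm}

\begin{proof}
We first extend the classical fact just quoted to complex valued functions:
\begin{equation}\label{complex}
f,g\in U_2,\quad [f+ig,f+ig]=0\quad\Longrightarrow\quad f=g=0.
\end{equation}
The hypothesis means that $\det D^2f=\det D^2g$ and $[f,g]=0$ almost everywhere. Suppose these relations hold at a point where $\det D^2f>0$. In axes which diagonalize $D^2f$, the relation $[f,g]=0$ gives $g_{,11}g_{,22}\le0$. Then $\det D^2g\le0$, a contradiction. Thus $[f,f]\le0$ almost everywhere. On the other hand, (\ref{inc}) and the density of $C_c^\infty(\Omega)$ in $U_2$ give
$$\int_\Omega[f,f]\,dx=0,\qquad \int_\Omega|x|^2[f,f]\,dx=-2\int_\Omega|\nabla f|^2dx.$$
The first identity yields $[f,f]=0$, and the second then yields $f=0$. The same applies to $g$, which proves (\ref{complex}).

By Korn's inequality, $N$ and $w$ determine $\bu$. So it suffices to count deflections, and we may assume $k\ge1$. Let $w_0$ be one of them, let $v_1,\dots,v_k$ be a basis of $\ker A_N$, and put $v(t)=\sum t_jv_j$ for $t\in\mathbb C^k$. By (\ref{eq}) and (\ref{diff}), every other one is $w_0+v(t)$, where
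\begin{equation}\label{quad}
[v(t),v(t)]+2[w_0,v(t)]=0.
\end{equation}
By (\ref{complex}), the quadratic forms $t\mapsto\int_\Omega[v(t),v(t)]\varphi\,dx$, with $\varphi\in L^\infty(\Omega;\mathbb C)$, form a linear space with no common zero in $\mathbb{CP}^{k-1}$. Choose $\varphi_1,\dots,\varphi_k$ in turn, so that each new form vanishes identically on no irreducible component of the common zero set of the previous ones. The dimension of that set drops at each step, so it is empty after $k$ steps.

Testing (\ref{quad}) with $\varphi_1,\dots,\varphi_k$ gives $k$ quadratic equations in $\mathbb C^k$ with no solution at infinity. A projective algebraic set which misses a hyperplane is finite, and by B\'ezout's theorem \cite{Sh} this one has at most $2^k$ points.
\end{proof}

\section{Regularity and unique continuation}

A \emph{patch} is a set which in suitable Cartesian coordinates has the form
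$$D=\{(x_1,x_2):\ x_1\in I,\ 0<y<\delta\},\qquad y=x_2-\sigma(x_1),$$
where $I$ is a bounded open interval, $\sigma\in C^\infty(\R)$, and $\Omega$ coincides with $\{y>0\}$ near $\overline D$. Its \emph{base} is the arc $\{x_1\in I,\ y=0\}$. The patch is \emph{curved} if $\sigma''$ has no zero in $I$. Every smooth bounded domain has a curved patch, and so does a polygon with one rounded corner.

A function $v\in W^{4,2}(D)$ is \emph{clamped} if $v$ and $\nabla v$ vanish on the base. It has \emph{zero Cauchy data} on an open part of the base if the traces of its derivatives of orders $0$ to $3$ vanish there. We use freely the $L^s$ regularity theory, $1<s<\infty$, of strongly elliptic Dirichlet problems, in the interior and near smooth parts of the boundary \cite{ADN,Mo}.

\begin{lem}\label{reg}
Let $N$ be the stress of an equilibrium, and let $v\in U_2$ satisfy $A_Nv=r\in L^2(\Omega)$. If $D$ is a patch, or a disc with closure in $\Omega$, then $N\in W^{1,2}(D)$, $v\in W^{4,2}(D)\subset C^2(\overline D)$ and
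\begin{equation}\label{strong}
Bv=r+N:D^2v-\bp\cdot\nabla v.
\end{equation}
If $\bp,P,r$ are smooth near $\overline D$ in $\overline\Omega$, then $N$ and $v$ are smooth on $\overline D$.
\end{lem}

\begin{proof}
We argue on shrinking neighbourhoods of $\overline D$ in $\overline\Omega$. From $\nabla w\otimes\nabla w\in W^{1,3/2}$ we get $\bu\in W^{2,3/2}$ and $N\in L^6$. Thus $N\nabla w,N\nabla v\in L^2$, so $w,v\in W^{3,2}$. Now $\nabla w\otimes\nabla w\in W^{1,2}$, whence $N\in W^{1,2}$. Equation (\ref{strong}) follows. Its right side is in $L^2$, so $v\in W^{4,2}$. For smooth data the iteration continues indefinitely.
\end{proof}

\begin{lem}\label{ucp}
Let $G\subset\R^2$ be open and connected. Let $B_1,\dots,B_l$ be homogeneous fourth order operators with real constant coefficients and positive symbols. Suppose $v\in W^{4,2}_{loc}(G;\R^l)$ satisfies
$$\sum_i|B_iv_i|\le V_2|D^2v|+V_1|\nabla v|,\qquad V_2\in L^4_{loc}(G),\quad V_1\in L^2_{loc}(G).$$
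If $v$ vanishes on a non-empty open subset of $G$, then $v=0$.
\end{lem}

\begin{proof}
By a chain of discs, it suffices to show that if $v=0$ for $|x|<r$ and $\{|x|\le R\}\subset G$, then $v=0$ for $|x|<R'$ whenever $r<R'<R$.

Let $Z=\{r/2<|x|<R\}$ and $\varphi=e^{-\beta|x|^2}$. We use H\"ormander's Carleman estimate \cite[Chapter VIII]{Hor}: if $L$ is a second order elliptic operator with real constant coefficients and $\beta$ is large, then
$$\sum_{j=0}^2\tau^{3/2-j}\|e^{\tau\varphi}D^jz\|_2\le C\|e^{\tau\varphi}Lz\|_2$$
for all $z\in C_c^\infty(Z)$ and all large $\tau$. A positive quartic form in two variables is a product of two positive quadratic forms, so $B_i=L_iL_i'$. Apply the estimate for $L_i$ to $L_i'z_i$, and then the estimate for $L_i'$ to $z_i$ and to $\nabla z_i$. For $z\in W_0^{4,2}(Z;\R^l)$ this gives
$$\sum_{j=0}^3\tau^{3-j}\|e^{\tau\varphi}D^jz\|_2\le CM,\qquad M=\sum_i\|e^{\tau\varphi}B_iz_i\|_2.$$
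The planar inequalities $\|Y\|_4^2\le C\|Y\|_2\|Y\|_{1,2}$ and $\|Y\|_\infty^2\le C\|Y\|_2\|Y\|_{2,2}$ then give
$$\|e^{\tau\varphi}D^2z\|_4\le C\tau^{-1/2}M,\qquad \|e^{\tau\varphi}\nabla z\|_\infty\le C\tau^{-1}M.$$

Take $z=\chi v$, where $\chi\in C_c^\infty(\{|x|<R\})$ equals $1$ for $|x|\le R'$. Let $\varphi_0$ be the value of $\varphi$ on $|x|=R'$. We use the differential inequality for $|x|<R'$, and $\varphi\le\varphi_0$ elsewhere, to obtain
$$M\le C\tau^{-1/2}M+Ce^{\tau\varphi_0}.$$
Hence $\|e^{\tau(\varphi-\varphi_0)}z\|_2\le C\tau^{-3}$ for large $\tau$. Letting $\tau\to\infty$ gives $v=0$ for $|x|<R'$.
\end{proof}

In particular, by (\ref{strong}), a non-zero element of $\ker A_N$ vanishes on no open subset of $\Omega$.

\begin{lem}\label{tools}
Let $N$ be the stress of an equilibrium, let $D$ be a patch and let $v\in W^{4,2}(D)$ be clamped.
\begin{enumerate}
\item[(a)] If $A_Nv=0$ in $D$ and $v$ has zero Cauchy data on an open subarc of the base, then $v=0$ in $D$.
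\item[(b)] If $A_Nv\in L^q(D)$ with $2<q<\infty$, then the trace of $D^3v$ on the base is continuous.
\item[(c)] Two equilibria for the same loads are equal if their stresses and deflections agree on a non-empty open set.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Extend $v$, $N$ and $\bp$ by zero across the subarc. The extension of $v$ is of class $W^{4,2}$ and satisfies $|Bv|\le|N||D^2v|+|\bp||\nabla v|$, so Lemma \ref{ucp} applies.

(b) Since $D^2v$ is bounded and $v$ is clamped, $|\nabla v|\le Cy$. Thus (\ref{strong}) reads $Bv=r_1+yr_2$, with $r_1\in L^q(D)$ and $r_2\in L^2(D)$. Let $z\in W_0^{2,2}(D)$ solve $Bz=r_2$. Near each point of the base we have $z\in W^{4,2}$. The function $B(yz)-yBz$ contains at most third derivatives of $z$, so there it lies in $W^{1,2}\subset L^q$. Therefore $v-yz$ is clamped and $B(v-yz)\in L^q$ locally, so that $v-yz\in W^{4,q}\subset C^3$ up to the base. The trace of $D^3(yz)$ involves only derivatives of $z$ of order at most two, and these are continuous.

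(c) Let $O$ be the largest open set on which $N^1=N^2$ and $g:=w^1-w^2=0$. Let $G$ be a disc which meets $O$ and has closure in $\Omega$. Since $N^1-N^2$ is symmetric and divergence free, it equals $\cof D^2\phi$ in $G$ for some $\phi\in W^{3,2}(G)$. Subtracting an affine function, we may assume that $\phi$ vanishes on a disc in $G\cap O$. From (\ref{diff}) and (\ref{strong}),
\begin{align*}
\inc(\overline H\cof D^2\phi)&=-\tfrac12[w^1+w^2,g],\\
Bg&=N^1:D^2g+\cof D^2\phi:D^2w^2-\bp\cdot\nabla g.
\end{align*}
The first operator has the positive symbol $\overline H(\xi^\perp\otimes\xi^\perp):(\xi^\perp\otimes\xi^\perp)$. Hence $\phi\in W^{4,2}_{loc}(G)$, and Lemma \ref{ucp} applies to $(\phi,g)$. Thus $G\subset O$, and $O=\Omega$ by connectedness. Korn's inequality gives $\bu^1=\bu^2$.
\end{proof}

\section{The sharp bound and a related stability estimate}

We now come to the main theorem. Its first item holds for all loads. The others refer to the following three cases.
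\begin{itemize}
\item[(H1)] $P=0$.
\item[(H2)] $\partial\Omega$ is smooth and contains no line segment, $P\in L^q(\Omega)$ for some $q>2$, and $\int_\Omega P\,dx\ne0$.
\item[(H3)] The base of some curved patch contains a point near which $\bp$ and $P$ are smooth up to the boundary, and at which $P$ does not vanish to infinite order.
\end{itemize}

\begin{thm}\label{main}
Assume that $\Omega$ has a curved patch $D$, and let $\bp,P\in L^2$. Then:
\begin{enumerate}
\item At most two equilibria have the same membrane stress in $D$.
\item In case (H1), the equilibria whose stress agrees in $D$ with that of an equilibrium $(\bu,w)$ are exactly $(\bu,w)$ and $(\bu,-w)$.
\item In cases (H2) and (H3), distinct equilibria have distinct membrane stresses in $\Omega$.
\item Fix $P$ as in (H1) or (H2), and fix $R>0$. There is a constant $C$ such that
$$\|w^1-w^2\|_{2,2}\,\|w^1+w^2\|_{2,2}\le C\|N(u^1)-N(u^2)\|_2$$
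whenever $u^i$ is an equilibrium for loads $(\bp^i,P)$ and $\|\bp^i\|_2+\|w^i\|_{2,2}\le R$, $i=1,2$.
\end{enumerate}
\end{thm}

The curvature of the edge enters through the next lemma.

\begin{lem}\label{edge}
Let $N$ be the stress of an equilibrium and let $D$ be a curved patch. Suppose $f,g\in W^{4,2}(D)$ are clamped, $g\not\equiv0$, and
$$A_Ng=0,\qquad [f,g]=0\qquad\text{in }D.$$
Then $f$ has zero Cauchy data on an open dense subset of the base. If $f$ and $g$ are smooth on $\overline D$, then $f$ vanishes to infinite order on the base.
\end{lem}

\begin{proof}
Put $F(x,y)=f(x,y+\sigma(x))$ and $G(x,y)=g(x,y+\sigma(x))$. Then
$$f_{,22}=F_{yy},\qquad f_{,12}=F_{xy}-\sigma'F_{yy},\qquad f_{,11}=F_{xx}-2\sigma'F_{xy}+\sigma'^2F_{yy}-\sigma''F_y,$$
and likewise for $g$. The equation $[f,g]=0$ becomes
\begin{equation}\label{flat}
\sigma''(x)\,(F_yG_y)_y=[F,G],
\end{equation}
where the bracket is now taken in $(x,y)$. The point is that the left side vanishes at $y=0$ to lower order than the right side.

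Let $I_0\subset I$ be any open interval. If the continuous function $G_{yy}(\cdot,0)$ is not identically zero on $I_0$, set $n=2$. Otherwise set $n=3$; in that case $G_{yyy}(\cdot,0)$ is continuous and not identically zero on $I_0$, by Lemma \ref{tools}(b) and (a). In both cases there is an open interval $I_1\subset I_0$ on which $\partial_y^jG(\cdot,0)=0$ for $j<n$, while
$$b=\partial_y^nG(\cdot,0)/n!$$
has no zero.

Let $m\in\{2,3\}$, and suppose that $\partial_y^jF(\cdot,0)=0$ on $I_1$ for $j<m$. We claim that $a=\partial_y^mF(\cdot,0)/m!$ vanishes almost everywhere on $I_1$. On $\Sigma=I_1\times(0,1)$ define
$$F^\epsilon(x,y)=\epsilon^{-m}F(x,\epsilon y),\qquad G^\epsilon(x,y)=\epsilon^{-n}G(x,\epsilon y).$$
The functions $F,G$ are of class $C^3$ in $y$ with values in $L^2(I_1)$. By Taylor's formula, as $\epsilon\to0$,
\begin{equation}\label{limit}
F^\epsilon_y\to m\,a\,y^{m-1},\qquad G^\epsilon_y\to n\,b\,y^{n-1}\qquad\text{in }L^2(\Sigma).
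\end{equation}
Moreover, the traces of $\partial_y^jF_x$ vanish on $I_1$ for $j<m$, and $\partial_y^mF_x\in L^2$. Applying Poincar\'e's inequality $m$ times,
$$\|F_x\|_{L^2(I_1\times(0,\epsilon))}\le\epsilon^m\|\partial_y^mF_x\|_{L^2(I_1\times(0,\epsilon))}=o(\epsilon^m).$$
Together with (\ref{limit}), this gives $\|\nabla F^\epsilon\|_{L^2(\Sigma)}=o(\epsilon^{-1/2})$. In the same way $\|\nabla G^\epsilon\|_{L^2(\Sigma)}=o(\epsilon^{-1/2})$. By (\ref{flat}) and (\ref{inc}),
$$\sigma''(F^\epsilon_yG^\epsilon_y)_y=\epsilon[F^\epsilon,G^\epsilon]=-\inc\big(\epsilon\,\nabla F^\epsilon\odot\nabla G^\epsilon\big),$$
and the matrix on the right tends to zero in $L^1(\Sigma)$. Passing to the limit in distributions, we find
\begin{equation}\label{lead}
mn(m+n-2)\,\sigma''\,a\,b\,y^{m+n-3}=0\qquad\text{in }\Sigma.
\end{equation}
This proves the claim. We apply it with $m=2$ and then with $m=3$. It follows that $f$ has zero Cauchy data over $I_1$. As $I_0$ was arbitrary, the first assertion holds.

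If $F,G$ are smooth and $F=a(x)y^m+O(y^{m+1})$ over $I_1$, with any $m\ge2$, then $[F,G]=O(y^{m+n-2})$. The terms of order $m+n-3$ in (\ref{flat}) again give (\ref{lead}). By induction $F$ vanishes to infinite order over $I_1$, and by density on the whole base.
\end{proof}

\begin{lem}\label{divisor}
Assume that $\Omega$ has a curved patch and that one of (H1)--(H3) holds. Let $N$ be the stress of an equilibrium. If $f,g\in U_2$ and $c\in\R$ satisfy
$$A_Nf=cP,\qquad A_Ng=0,\qquad [f,g]=0,$$
then $f=0$ or $g=0$.
\end{lem}

\begin{proof}
Suppose $g\ne0$. Then $g$ vanishes on no open set, so Lemma \ref{edge} applies in every curved patch. We show that $cP=0$, which is clear in case (H1).

In case (H2), the bases of curved patches are dense in $\partial\Omega$. Also $f\in W^{4,2}(\Omega)$, and the traces of $D^2f$ and $D^3f$ are continuous by Lemmas \ref{reg} and \ref{tools}(b). They vanish on an open dense set, hence everywhere. Therefore
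$$c\int_\Omega P\,dx=\int_\Omega\big(Bf-\dv(N\nabla f)\big)\,dx=0,$$
and $c=0$.

In case (H3), $N$, $f$ and $g$ are smooth on the closure of a small curved patch at the given point. So $f$ vanishes there to infinite order, as does $cP=A_Nf$. Again $c=0$.

In all cases $f\in\ker A_N$ and $f$ has zero Cauchy data on an arc. By Lemma \ref{tools}(a) it vanishes in a patch, and so $f=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
1. Suppose three distinct equilibria have the same stress $N$ in $D$. For $i\ne j$, (\ref{eq}) and (\ref{diff}) give
$$A_N(w^i-w^j)=0,\qquad [w^i+w^j,w^i-w^j]=0\qquad\text{in }D,$$
and $w^i-w^j\not\equiv0$ in $D$ by Lemma \ref{tools}(c). By Lemma \ref{edge}, each of $w^1+w^2$ and $w^1+w^3$ has zero Cauchy data on an open dense subset of the base. Their difference $w^2-w^3$ thus has zero Cauchy data on an arc. By Lemma \ref{tools}(a) it vanishes in $D$, a contradiction.

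2. When $P=0$, the map $(\bu,w)\mapsto(\bu,-w)$ preserves equilibria and stresses. Let $u^1\neq u^2$ be equilibria with the same stress $N$ in $D$. As above, $w^1+w^2$ has zero Cauchy data on an arc. Now $A_N(w^1+w^2)=0$ in $D$, so $w^2=-w^1$ in $D$. Lemma \ref{tools}(c) gives $u^2=(\bu^1,-w^1)$.

3. If $u^1,u^2$ have the same stress, apply Lemma \ref{divisor} with $f=w^1+w^2$, $g=w^1-w^2$ and $c=2$. Since $P\ne0$, we have $f\ne0$. Hence $g=0$ and $u^1=u^2$.

4. Here $\|\cdot\|$ stands for $\|\cdot\|_{2,2}$. If the estimate fails, there are pairs $u_n^1,u_n^2$ as in the statement for which $f_n=w_n^1+w_n^2$ and $g_n=w_n^1-w_n^2$ are non-zero and
$$\|E_n\|_2=o(\|f_n\|\,\|g_n\|),\qquad E_n=\tfrac12\big(N(u_n^1)-N(u_n^2)\big).$$
Along a subsequence, $\bp_n^1\rightharpoonup\bp$ in $L^2$ and $w_n^1\rightharpoonup w$ in $U_2$. Then $\bp_n^1$ converges strongly in $W^{-1,2}$ and $\nabla w_n^1$ converges strongly in $L^4$. By the in-plane equation, $\bu_n^1$ converges in $U_1$. Thus $N(u_n^1)\to N$ in $L^2$, where $N$ is the stress of an equilibrium for $(\bp,P)$. The mean $N_n$ of the two stresses has the same limit, and (\ref{eq}) gives
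$$A_{N_n}g_n=\dv(E_n\nabla f_n),\qquad A_{N_n}f_n=2P+\dv(E_n\nabla g_n).$$
Put $\hat f_n=f_n/\|f_n\|$ and $\hat g_n=g_n/\|g_n\|$. Put $c_n=2/\|f_n\|$ if $P\ne0$, and $c_n=0$ otherwise. Since $f_n$ and $g_n$ are bounded,
$$A_N\hat g_n\to0,\qquad A_N\hat f_n-c_nP\to0\qquad\text{in }U_2^*.$$
In particular $c_n$ is bounded. As $A_N-B$ is compact, along a further subsequence $c_n\to c$, and $\hat f_n\to f$, $\hat g_n\to g$ strongly in $U_2$. The limits have norm one and satisfy $A_Nf=cP$ and $A_Ng=0$. Dividing (\ref{diff}) by $\|f_n\|\,\|g_n\|$ and passing to the limit gives $[f,g]=0$. This contradicts Lemma \ref{divisor}.
\end{proof}

\section{Global minimizers in the absence of a duality gap}

Let $C^*$ be the set of symmetric fields $N\in L^2$ with $\dv N+\bp=0$, and define
$$L(w,N)=\tfrac12\langle A_Nw,w\rangle-\int_\Omega Pw\,dx-\frac12\int_\Omega\overline HN:N\,dx,\qquad J^*(N)=\inf_{w\in U_2}L(w,N).$$
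Expanding the square gives the standard identity
\begin{equation}\label{square}
J(u)=L(w,N)+\frac12\int_\Omega\overline H\big(N(u)-N\big):\big(N(u)-N\big)\,dx,\qquad u\in U,\ N\in C^*.
\end{equation}
The \emph{duality gap} is the number $\inf_UJ-\sup_{C^*}J^*\ge0$. The proof of \cite[Theorem 2.1]{B1} bounds the dual functional $\tilde J^*(Q,N)$ of that paper above by $J^*(N)$. So our gap vanishes whenever the gap of \cite{B1} does. It may also vanish when $A_N$ is singular, and this is the case of interest here.

\begin{thm}\label{dual}
The loads $(\bp,P)$ with no duality gap form a closed subset of $L^2$. For every such load the following hold.
\begin{enumerate}
\item $J$ has finitely many global minimizers, and at most two if $\Omega$ has a curved patch.
\item Assume that $\Omega$ has a curved patch and that one of (H1)--(H3) holds. Let $u_0=(\bu_0,w_0)$ be a global minimizer with $w_0\ne0$, which is automatic if $P\ne0$. Then $\delta^2J(u_0)$ is coercive on $U$. The global minimizers are exactly $(\bu_0,\pm w_0)$ in case (H1), and $u_0$ alone in the other cases.
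\item In the situation of item 2, for all nearby loads (keeping $P=0$ in case (H1)) the number of global minimizers is the same, their second variations are coercive, and they depend analytically on the loads. This holds whether or not the gap stays closed.
\end{enumerate}
\end{thm}

\begin{proof}
We start with a compactness property, valid for any load. Fix $N\in C^*$. By compactness of the lower order term,
$$\langle A_Nw,w\rangle\ge c\|w\|_{2,2}^2-C\|\nabla w\|_2^2,$$
and $\|\nabla w\|_2^2=2\int_\Omega\tr\gamma(u)\,dx\le C\|N(u)\|_2$. Korn's inequality gives $\|\bu\|_{1,2}\le C(\|N(u)\|_2+\|w\|_{2,2}^2)$. With (\ref{square}) we obtain
$$J(u)\ge c\big(\|w\|_{2,2}^2+\|N(u)\|_2^2\big)-C\ge c'\|u\|_U-C'.$$
Since $J$ is weakly lower semicontinuous, minimizers exist. They also remain bounded under small changes of the load. Hence minimizers for a convergent sequence of loads have a subsequence which converges weakly to a minimizer for the limit load. The convergence is strong, by (\ref{eq}) and the compact embedding $U_2\subset W^{1,4}$.

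Next we show that the gap vanishes if and only if some equilibrium $u_0$ has $A_{N_0}\ge0$, where $N_0=N(u_0)$. Given such an equilibrium, $w_0$ minimizes $L(\cdot,N_0)$. Then $J(u_0)=J^*(N_0)$, so the gap vanishes and $u_0$ is a global minimizer. Conversely, suppose $N_j\in C^*$ and $J^*(N_j)\to\min J$. Then $A_{N_j}\ge0$ for large $j$, since otherwise $J^*(N_j)=-\infty$. By (\ref{square}), $N_j\to N(u_0)$ in $L^2$ for \emph{every} minimizer $u_0$. So all minimizers have one stress $N_0$, and $A_{N_0}\ge0$.

This criterion and the compactness property show that the loads with no gap form a closed set. Item 1, and the description of the minimizers in item 2, follow from Theorems \ref{finite} and \ref{main}.

For $(\bv,g)\in U$ the second variation is
$$\delta^2J(u_0)[(\bv,g)]=\langle A_{N_0}g,g\rangle+\int_\Omega H\eta:\eta\,dx,\qquad \eta=e(\bv)+\nabla w_0\odot\nabla g.$$
Both terms are non-negative. If their sum is zero, then $A_{N_0}g=0$ and $\eta=0$, and so $[w_0,g]=0$ by (\ref{inc}). Lemma \ref{divisor}, with $f=w_0$ and $c=1$, gives $g=0$. Then $\bv=0$. Thus the form is positive. It is a compact perturbation of the coercive form $\langle Bg,g\rangle+\int_\Omega He(\bv):e(\bv)\,dx$, and is therefore coercive.

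Finally, $\delta J$ is polynomial. By the analytic implicit function theorem, for nearby loads there is exactly one equilibrium near each of the minimizers in item 2. It depends analytically on the loads and has a coercive second variation. By the compactness property, every global minimizer is one of these equilibria. In case (H1) the two are mirror images, so they have equal energy. This proves item 3.
\end{proof}

\begin{remark}
Take $P=0$ in a domain with a curved patch, and vary $\bp$ continuously. Suppose that at some load a buckled global minimizer is degenerate, or there are more than two global minimizers. These are the situations of secondary bifurcation and of exchange between buckling modes (compare \cite{SG}). By Theorem \ref{dual}, the duality gap is positive at that load and at all nearby ones. So the gap always opens strictly before either event.
\end{remark}

\section{A transversely loaded plate with two minimizers}

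When $P\ne0$ the energy has no mirror symmetry, and one might expect the stress always to determine the equilibrium. The last theorem shows that item 3 of Theorem \ref{main} needs more than $P\ne0$.

\begin{thm}\label{example}
Let $\Omega$ be the unit disc, let $H$ be the identity and let $h^2=12$. There are loads $\bp,P\in C_c^\infty$, with $P\ne0$, for which there is no duality gap and $J$ has exactly two global minimizers $u^+,u^-$. They have the same membrane stress, and $w^+\ne\pm w^-$.
\end{thm}

\begin{proof}
The idea is to produce a buckled shape $g$ with a small flat facet, and to place a bump $f$ on that facet.

Here $B=\Delta^2$. Let $S\bq=e(\bv)$, where $-\dv e(\bv)=\bq$ and $\bv=0$ on $\partial\Omega$. The map $S:W^{j-1,s}\to W^{j,s}$ is bounded for $j\ge0$ and $1<s<\infty$. Put
$$T(v,z)=\tfrac12\big(\nabla v\odot\nabla z+S\dv(\nabla v\odot\nabla z)\big).$$
For given $\bp$ and $w$, solving the in-plane equation yields the stress $S\bp+T(w,w)$. The field $T(v,z)$ is divergence free, so
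\begin{equation}\label{T}
\int_\Omega T(v,z):(\nabla v\odot\nabla z)\,dx=2\|T(v,z)\|_2^2.
\end{equation}
Also $T(v,v)\ne0$ for $0\ne v\in U_2$, since its trace has integral $\frac12\|\nabla v\|_2^2$.

Let $\mu(N)$ be the second min-max value of $\langle A_Nv,v\rangle/\|\Delta v\|_2^2$ on $U_2$. It is continuous in $N\in L^{3/2}$. If $\mu(N)>0$, the form is non-positive on no two-dimensional subspace. Hence
\begin{equation}\label{mu}
\mu(N)>0,\quad 0\ne g\in\ker A_N\quad\Longrightarrow\quad A_N\ge0,\quad \ker A_N=\R g.
\end{equation}

\emph{Step 1: a non-degenerate buckled state.} Let $\theta\in C_c^\infty(\Omega)$ equal $1$ for $|x|\le1-\delta$, with $0\le\theta\le1$ and $|\nabla\theta|\le C/\delta$. Put $M=-e(\theta x)$ and $\bq=-\dv M\in C_c^\infty$, so that $S\bq=M$. By Poincar\'e's inequality in the boundary layer,
$$\Big|\int_\Omega\big(M\nabla v\cdot\nabla v+|\nabla v|^2\big)dx\Big|\le\frac C\delta\int_{1-\delta<|x|<1}|\nabla v|^2dx\le C\delta\|v\|_{2,2}^2,\qquad v\in U_2.$$
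The lowest eigenvalue of $\Delta^2v=-\lambda\Delta v$ on the clamped disc is simple, as separation of variables shows. So for a fixed small $\delta$ there is $\lambda_1>0$ such that $A_{\lambda_1M}\ge0$ has a one-dimensional kernel $\R v_1$. Moreover $\int_\Omega M\nabla v_1\cdot\nabla v_1\,dx<0$, so $\dv(M\nabla v_1)$ is not in the range of $A_{\lambda_1M}$.

These are the simplicity and transversality hypotheses of the Crandall-Rabinowitz theorem \cite{CR} for the polynomial map $(\lambda,w)\mapsto A_{\lambda M+T(w,w)}w$. That theorem gives zeros $(\lambda,w_*)$ with $w_*\ne0$ arbitrarily close to $(\lambda_1,0)$. We fix one with $\mu(N_*)>0$, where
$$\bp_*=\lambda\bq,\qquad N_*=S\bp_*+T(w_*,w_*).$$
By Lemma \ref{reg}, $w_*$ is smooth. By (\ref{mu}), $A_{N_*}\ge0$ and its kernel is $\R w_*$.

Let $X=W^{4,3/2}(\Omega)\cap U_2$. This space embeds in $W^{3,6}$, and compactly in $C^2(\overline\Omega)$. Define $\Phi:X\to L^{3/2}$ by
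$$\Phi(v)=A_{N_v}v=\Delta^2v-N_v:D^2v+\bp_*\cdot\nabla v,\qquad N_v=S\bp_*+T(v,v).$$
Then $\Phi(w_*)=0$. By (\ref{T}), for $z\ne0$,
$$\int_\Omega z\,\Phi'(w_*)z\,dx=\langle A_{N_*}z,z\rangle+4\|T(w_*,z)\|_2^2>0.$$
So $\Phi'(w_*)$ is injective. As a compact perturbation of $\Delta^2$, it is an isomorphism from $X$ onto $L^{3/2}$.

\emph{Step 2: a flat facet.} Choose $x_0\in\Omega$ with $(w_*)_{,1}(x_0)\ne0$, and let $O_\rho$ be the disc of radius $\rho$ about $x_0$. For small $\rho$, take $\chi\in C_c^\infty(O_{2\rho})$ equal to $1$ on $O_\rho$, with $|D^j\chi|\le C_j\rho^{-j}$. Take also $0\ne f\in C_c^\infty(O_\rho)$ with $\|\nabla f\|_\infty\le\rho$.

Let $v$ range over a small closed ball $\mathcal V\subset X$ about $w_*$, independent of $\rho$. Let $\ell_v$ be the first order Taylor polynomial of $v$ at $x_0$, and set
$$\zeta=\chi\,(v-\ell_v),\qquad g=v-\zeta.$$
Then $g$ is affine on $O_\rho$. The function $\zeta$ is linear in $v$, and the embeddings of $X$ give
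\begin{equation}\label{zeta}
\|D^j\zeta\|_\infty\le C\rho^{2-j}\|v\|_X\quad(j\le2),\qquad \|D^2\zeta\|_6+\|D^3\zeta\|_{3/2}\le C\rho^{1/3}\|v\|_X.
\end{equation}
For $\mathcal V$ and $\rho$ small, $g_{,1}$ is bounded away from zero on $O_{2\rho}$. The map $v\mapsto1/g_{,1}\in W^{1,\infty}(O_{2\rho})$ is then bounded and Lipschitz on $\mathcal V$, uniformly in $\rho$. Define
$$\bp'=\big(\Delta^2\zeta/g_{,1},\,0\big),\qquad \bp=\bp_*+\bp',\qquad N=S\bp+T(f+g,f+g),$$
with $\bp'=0$ outside $O_{2\rho}$. Since $\bp'\cdot\nabla g=\Delta^2\zeta$, we have
\begin{equation}\label{fixed}
A_Ng=\Delta^2v-N:D^2g+\bp_*\cdot\nabla g=\Phi(v)+\mathcal R(v),
\end{equation}
where
$$\mathcal R(v)=-(N-N_v):D^2g+N_v:D^2\zeta-\bp_*\cdot\nabla\zeta,$$
$$N-N_v=S\bp'+T(f-\zeta,\,2v+f-\zeta).$$

Call a map on $\mathcal V$ \emph{small} if its supremum norm and its Lipschitz constant are $O(\rho^{1/3})$. For a test function $\varphi$,
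$$\int_\Omega\frac{\Delta^2\zeta}{g_{,1}}\,\varphi\,dx=-\int_{O_{2\rho}}\nabla\Delta\zeta\cdot\nabla\Big(\frac{\varphi}{g_{,1}}\Big)dx.$$
By (\ref{zeta}), $\bp'$ is therefore small in $W^{-1,3/2}$. Since $\nabla(f-\zeta)$ is small in $L^\infty$, it follows that $N-N_v$ is small in $L^{3/2}$. The maps $D^2g\in L^\infty$ and $N_v\in L^2$ are bounded and Lipschitz uniformly in $\rho$, and $D^2\zeta$ is small in $L^6$. Thus $\mathcal R$ is small in $L^{3/2}$.

Consequently, if first $\mathcal V$ and then $\rho$ are small enough,
$$v\mapsto v-\Phi'(w_*)^{-1}\big(\Phi(v)+\mathcal R(v)\big)$$
is a contraction of $\mathcal V$. Its fixed point satisfies $A_Ng=0$ and tends to $w_*$ as $\rho\to0$. Then $N\to N_*$ in $L^{3/2}$, and we fix $\rho$ with $\mu(N)>0$. By (\ref{mu}), $A_N\ge0$ and $\ker A_N=\R g$.

The fixed point is smooth. Indeed, if $v\in W^{j,3/2}$ with $j\ge4$, then $\bp'\in W^{j-4,3/2}$. Hence $N$ and $N:D^2g$ lie in $W^{j-3,3/2}$, and (\ref{fixed}) gives $v\in W^{j+1,3/2}$. In particular $\bp\in C_c^\infty$.

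\emph{Step 3: the two minimizers.} Set $P=A_Nf\in C_c^\infty(O_\rho)$ and $w^\pm=f\pm g$. On $O_\rho$ the gradient of $g$ is a non-zero constant vector $\mathbf c$. So $f\notin\R g$, and $P\ne0$.

Let $\bu^+$ solve the in-plane equation for $\bp$ and $w^+$, so that $N(u^+)=N$. Put $\bu^-=\bu^++2f\mathbf c$. Since
$$\tfrac12\nabla w^+\otimes\nabla w^+-\tfrac12\nabla w^-\otimes\nabla w^-=2\nabla f\odot\mathbf c=e(2f\mathbf c),$$
we have $N(u^-)=N$ as well. Also $A_Nw^\pm=P$, so both $u^\pm$ are equilibria. As $A_N\ge0$, the criterion in the proof of Theorem \ref{dual} shows that there is no gap and that both are global minimizers. By the same theorem there are no others. Finally, $w^+\ne\pm w^-$ because $f$ and $g$ are non-zero.
\end{proof}

\section{Conclusion}

For a clamped plate, the map from equilibria to membrane stresses is finite-to-one under all loads. One curved piece of the edge makes it at most two-to-one, and this bound is sharp. At an equilibrium of such a plate, the variable which accompanies $N$ in the dual and primal dual formulations thus records at most a choice between two states. It also follows that the stress duality considered here cannot be exact when there are three or more global minimizers.

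For polygons we have obtained only the bound $2^k$. Lemma \ref{edge} fails on a straight edge, as $N=0$, $f=x_2^2$, $g=x_2^3$ shows, so a proof of the bound two would have to use more than the local behaviour along the sides. We leave that case open.

\end{document}
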